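# Facial Structure That Forces Eigenvalue Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each face of the positive semidefinite cone, together with its complementary face, spans a subspace containing the identity matrix. We show that this property and a compactness condition characterize polyhedral eigenvalue constraints. Let $K$ be a proper cone in a Euclidean space whose complementary pairs of exposed faces form a compact family, with no loss of dimension in the limit. Then some point interior to both $K$ and its dual lies in the span of every such pair if and only if $K$ is the inverse image of an invariant polyhedral cone under the eigenvalue map of an isoparametric submanifold. No symmetry or smoothness is assumed. Using the classification of these submanifolds, we deduce that a nonempty closed convex set has finitely many exposed faces up to its orthogonal symmetries if and only if it is the inverse image of a Weyl-invariant polyhedron under the eigenvalue map of a real reductive Lie algebra.

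## 1. INTRODUCTION

Up to symmetry, the positive orthant and the positive semidefinite cone have the same short list of faces. Lewis [14] traced this to a general correspondence. If $\lambda$ is the eigenvalue map on symmetric matrices and $P$ is closed, convex, and permutation-invariant, then the exposed faces of $\lambda^{-1}(P)$ are rotated lifts of those of $P$. A polyhedron $P$ thus gives a curved set whose facial structure is essentially that of a linear program. We ask for the converse: can the eigenvalues be recovered from the faces alone?

Let $K$ be a *proper* cone (closed, convex, pointed, with nonempty interior) in a Euclidean space $V$, with dual cone $K^*$. An exposed face $F$ has the complementary face $F^\triangle=K^*\cap F^\perp$. For the semidefinite cone, a typical pair is

$$F=\left\{\begin{pmatrix}X&0\\0&0\end{pmatrix}\,\middle|\,X\succeq0\right\},\qquad F^\triangle=\left\{\begin{pmatrix}0&0\\0&Y\end{pmatrix}\,\middle|\,Y\succeq0\right\}.$$

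In a polyhedral cone, complementary faces span the whole space. Here they do not, but their span always contains the identity. Call a point $e$ *central* for $K$ if

$$e\in\operatorname{span}F+\operatorname{span}F^\triangle\quad\text{for every exposed face }F.\tag{1.1}$$

Polyhedral and semidefinite cones are also *facially compact*: limits of complementary pairs are complementary pairs of the same dimensions.

Our main result (Theorem 5.1) is that a proper cone is facially compact and has a central point in $\operatorname{int}K\cap\operatorname{int}K^*$ if and only if

$$K=\lambda^{-1}(P),$$

where $\lambda$ is the eigenvalue map of an isoparametric submanifold and $P$ is a polyhedral cone invariant under its reflection group. These maps are classified. They are products of eigenvalue maps of reductive Lie algebras, such as matrix eigenvalues and singular values, and of certain maps of rank two built from Clifford algebras. Apart from the Clifford factors, therefore, two conditions on faces produce a symmetric space. For convex bodies, the theorem extends the fact that a smooth body whose normals pass through one interior point is a ball (Corollary 7.1).

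Our second result (Theorem 6.4) is that a nonempty closed convex set has finitely many exposed faces up to its orthogonal symmetries if and only if it equals $\lambda^{-1}(P)$ with $\lambda$ of Lie type and $P$ an invariant polyhedron. The hypothesis says nothing about how one face lies within another.

Earlier work mostly starts from an eigenvalue map or a group representation. Lewis's correspondence was extended to polar representations in [3], and further in [19]. The polyhedral case is studied in [11, 18]. In the converse direction, convex bodies whose symmetries are transitive on maximal chains of faces were classified in [6, 15], and Barnum and Hilgert [1] used this to characterize the state spaces of simple Euclidean Jordan algebras, together with simplices. Bodies with modular face lattices are studied without symmetry in [13], mainly up to homeomorphism.

Our proof attaches an orthonormal frame to each maximal chain of faces. Its span plays the role of the diagonal matrices. The nearest-point map of $K$ then shows that these spans are the normal spaces of a submanifold with constant principal curvatures.

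## 2. FACIALLY COMPACT CONES

Let $K$ be a proper cone in a Euclidean space $V$ of dimension $n$. Let $\mathscr X$ be the set of its exposed faces $K\cap y^\perp$, for $y\in K^*$. For $F$ in $\mathscr X$, put

$$L_F=\operatorname{span}F,\qquad N_F=\operatorname{span}F^\triangle,\qquad U_F=(L_F+N_F)^\perp .$$

Let $\pi_F$ and $\nu_F$ be the orthogonal projections onto $L_F$ and $N_F$. By the *centroid* of a cone we mean that of its intersection with the unit ball. We write $x_F\in\operatorname{ri}F$ and $y_F\in\operatorname{ri}F^\triangle$ for the centroids of $F$ and $F^\triangle$. Cones *converge* if their intersections with the unit ball converge in the Hausdorff metric.

**DEFINITION 2.1.** The cone $K$ is *facially compact* if every sequence in $\mathscr X$ has a subsequence $(F_j)$ such that, for some $F$ in $\mathscr X$,

$$F_j\to F,\quad F_j^\triangle\to F^\triangle,\quad \dim F_j=\dim F,\quad\dim F_j^\triangle=\dim F^\triangle .$$

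We assume this in Sections 2 and 3. The condition is symmetric in $K$ and $K^*$, so each result has a dual. The space $\mathscr X$ is compact, dimensions are locally constant, and $\pi_F,\nu_F,x_F,y_F$ are continuous. Both inclusion and strict inclusion are closed relations. If $F_j\to F$, then points of $L_{F_j}$ converging to a point of $\operatorname{ri}F$ eventually lie in $\operatorname{ri}F_j$.

We use Moreau's decomposition: each $z$ in $V$ is uniquely $z^+-z^-$ with $z^+\in K$, $z^-\in K^*$, and $z^+\perp z^-$. Here $z^+$ is the nearest point of $K$ to $z$, and both parts are nonexpansive functions of $z$.

**LEMMA 2.2** (Exposed faces). *Every face $F$ of $K$ is exposed. For $z$ near $x_F-y_F$, exactly one face $F(z)$ satisfies $z^+\in F(z)$ and $z^-\in F(z)^\triangle$, and it depends continuously on $z$.*

*Proof.* Call an exposed face *admissible* for $z$ if it has these two properties. The smallest exposed face containing $z^+$ is admissible.

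Given $x\in K$, let $F$ be the smallest exposed face containing $x$, and put $z_0=x-y_F$. Only $F$ is admissible for $z_0$. By compactness, all faces admissible for a nearby $z$ are near $F$, and so have equal dimension. They therefore equal the smallest one, $F(z)$, which is continuous because its graph is closed.

For small $\epsilon>0$, Brouwer's theorem gives a nearby $z$ with $z=z_0-\epsilon x_{F(z)}$. Uniqueness of Moreau's decomposition gives $F(z)=F$ and $x=z^++\epsilon x_F\in\operatorname{ri}F$. So the relative interiors of the exposed faces cover $K$. ∎

For faces $D\subset F$, define $F/D=\nu_D(F)$ and $\rho(D,F)=\dim F/D=\operatorname{rank}\nu_D\pi_F$.

**LEMMA 2.3** (Intervals).

(i) *$K/D$ is the dual of $D^\triangle$ in $N_D$. The map $E\mapsto E/D$ is an order isomorphism from the faces containing $D$ onto the faces of $K/D$, and $(E/D)^\triangle=E^\triangle$.*

(ii) *The function $\rho$ is locally constant, and $K/D$ is facially compact.*

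(iii) *Suppose $\rho(D,F)\ge3$. Among the faces strictly between $D$ and $F$, any nonempty clopen set that is closed under comparability is everything.*

*Proof.* (i) The vectors $\nu_Dx_E$, for $E\supsetneq D$, form a compact set on which $y_D$ is positive. They generate a closed cone $R\subset K/D\subset(D^\triangle)^*$. If $y\in N_D\setminus D^\triangle$, then $y+ty_D\in E^\triangle$ for some $t>0$ and $E\supsetneq D$, whence $\langle x_E,y\rangle<0$. Thus $R^*\subset D^\triangle$, and the three cones agree.

Next, $E/D$ is the face exposed by $y_E$, and its inverse image in $K$ is $E$. For any $x\in K$, the point $x+x_D$ lies in $\operatorname{ri}E$ for some $E\supset D$, so $\nu_Dx\in\operatorname{ri}(E/D)$. Hence there are no other faces.

(ii) Let $(D_j,F_j)\to(D,F)$. By (i), limit points of the cones $F_j/D_j$ lie in $(K/D)\cap y_F^\perp=F/D$, so $F_j/D_j\to F/D$. Each relative boundary point of $F_j/D_j$ is orthogonal to some $y_E$ with $D_j\subset E\subsetneq F_j$. By compactness, $\langle x_{F_j},y_E\rangle$ is bounded away from zero. So $F_j/D_j$ contains a relative ball of fixed radius about $\nu_{D_j}x_{F_j}$, and no dimension is lost in the limit.

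(iii) Otherwise, the cones $E/D$ for $E$ in the set and in its complement would split the relative boundary of $F/D$, with the origin removed, into two disjoint nonempty closed sets. That space is connected. ∎

Dually, the dual of $F$ in $L_F$ is $\pi_F(K^*)$. We write $D\lessdot F$ when $\rho(D,F)=1$, which means that $D$ is a maximal proper face of $F$.

**LEMMA 2.4** (Moving pairs). *Near a pair $D\subset F$, the space of nested pairs is homeomorphic to the product of a neighborhood of $F$ and an open set in $L_F\cap U_D$, the first coordinate being the larger face. The second factor has dimension $\dim F-\dim D-\rho(D,F)$.*

*Proof.* The space $T=L_F\cap U_D$ is the orthogonal complement of $L_D\oplus\pi_FN_D$ in $L_F$. Put $z=x_D-y_D$. For $F'$ near $F$ and small $t\in T$, let $x'$ be the nearest point of $F'$ to $z+t$, and define $D'$ by $x'\in\operatorname{ri}D'$.

We have $x'-z-t\perp D'$. As $(F',t)\to(F,0)$, any limit of $D'$ therefore contains $x_D$ and is orthogonal to $y_D$, so it is $D$. Hence $\dim D'$ is constant, and continuity of $x'$ gives continuity of $D'$. Moreover,

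$$\pi_{F'}(z+t)\in L_{D'}+\pi_{F'}N_{D'}.$$

Conversely, for any nearby pair $(D',F')$, this inclusion determines a unique $t\in T$, continuously since $\rho$ is constant. We can write its left side as $x'-\pi_{F'}y'$, with $x'\in L_{D'}$ near $x_D$ and $y'\in N_{D'}$ near $y_D$. Then $x'\in\operatorname{ri}D'$ and $y'\in K^*$, so $x'$ is the nearest point. The two constructions are inverse. ∎

In particular, $\mathscr X$ is a topological manifold, of dimension $\dim U_D$ near $D$. A *flag* is a chain $f$ of the form $\{0\}=F_0\lessdot\cdots\lessdot F_r=K$. By the lemma, the flags of length $r$ form a compact topological manifold of dimension $n-r$.

**LEMMA 2.5** (Chords). *Let $Y\subset V$ be a topological $d$-manifold. Suppose that, as two points of $Y$ tend to $a\in Y$, all limiting chord directions lie in a $d$-dimensional subspace $T_a$ depending continuously on $a$. Then $Y$ is a $C^1$ submanifold with these tangent spaces. This applies to the unit vectors on the extreme rays $D$ of $K$, with tangent spaces $U_D$.*

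*Proof.* Projection to $T_a$ is injective near $a$, and hence open by invariance of domain. So $Y$ is locally the graph of a map, which by hypothesis is continuously differentiable.

Now let unit vectors $a',a''$ on extreme rays $D',D''$ tend to $a\in D$, and let $y\in\operatorname{ri}D^\triangle$. Then

$$\langle a'-a'',\nu_{D'}y\rangle\le0\le\langle a'-a'',\nu_{D''}y\rangle .$$

Limiting chords are thus orthogonal to $N_D$. They are also orthogonal to $a$. ∎

## 3. CENTRAL POINTS AND FRAMES

Call a pair $D\lessdot E$ *square* if $L_E\cap N_D\ne\{0\}$. This intersection is then the line spanned by $E/D$, and we write $u(D,E)$ for the unit vector in $E/D$. It is nonnegative on $E$ and vanishes there exactly on $D$.

If all consecutive pairs in a flag $f$ are square, the vectors $u_k(f)=u(F_{k-1},F_k)$ are orthonormal. We call them the *frame* of $f$, and denote their span by $\Sigma_f$. The frame determines the flag, and $\Sigma_f\subset L_{F_k}+N_{F_k}$ for each $k$.

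For a point $e$, write $e_F=\pi_Fe$. Thus $e$ is central when $e-e_F\in N_F$ for all $F$.

**LEMMA 3.1.** *Let $e$ be any central point. Then $|e_F|$ is locally constant on $\mathscr X$. Near $x_F-y_F$, the map $\theta(z)=e_{F(z)}$ is Lipschitz, and its derivative, wherever it exists, has range orthogonal to $F(z)$.*

*Proof.* Take two points $z,w$ near $x_F-y_F$, with faces $D=F(z)$ and $E=F(w)$. Then

$$0\le\langle z^+,w^-\rangle\le-\langle z^+-w^+,z^--w^-\rangle\le|z-w|^2 .$$

For a fixed $\eta>0$ and all unit vectors $x\in L_D$ and $y\in N_E$, we have $\langle z^+\pm\eta x,\,w^-\mp\eta y\rangle\ge0$. Adding these gives $\eta^2\langle x,y\rangle\le|z-w|^2$. Hence

$$\pi_D(e_E-e_D)=-\pi_D(e-e_E)=O(|z-w|^2).$$

So $\langle e_D,e_E-e_D\rangle=O(|z-w|^2)$, and likewise with $D$ and $E$ interchanged. Their sum shows that $\theta$ is Lipschitz. Their difference shows that $|\theta|^2$ has derivative zero. Finally, each face $E$ near $F$ equals $F(x_E-y_E)$. ∎

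For the rest of the section, fix a central point $e$ in $\operatorname{int}K\cap\operatorname{int}K^*$. The difficulty is that $e_D=e_F$ may hold with $D\subsetneq F$.

In that case *there is a face $C\lessdot D$ with $e_C\ne e_D$*. Indeed, $e_D=e_F\neq0$ since $e\in\operatorname{int}K^*$. The rays $\pi_D(C^\triangle)$, for $C\lessdot D$, generate the dual of $D$, so one of them is not orthogonal to $e_D$.

**THEOREM 3.2** (Frames). *Every pair $D\lessdot E$ is square.*

*Proof.* We use induction on $\dim E$. Since $e_E-e_D\in L_E\cap N_D$, we may assume $e_D=e_E$. Choose $C$ as above. The extreme rays of $E/C$ have the form $D'/C$ with $C\lessdot D'\subsetneq E$, and lie in $L_E$ by induction. So $\nu_CL_E\subset L_E$, and it suffices to prove that $D/C\lessdot E/C$ is square in $K/C$.

The point $\nu_Ce$ is central for $K/C$, and its projection on the span of either face is $e_D-e_C$. Changing notation, we may thus assume that $D$ is a ray and $e_D=e_E\ne0$. We no longer need $e$ to be interior.

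For pairs $D'\subset E'$ near $(D,E)$, Lemma 3.1 gives $|e_{D'}|=|e_{E'}|=|e_D|$, whence $e_{E'}=e_{D'}$. The points $e_{D'}$ form a $C^1$ manifold $Y$ with tangent spaces $U_{D'}$, by Lemma 2.5. By Lemma 2.4, $\theta$ maps a neighborhood of $z_0=x_E-y_E$ into $Y$. By its dual, we can choose $E'\supset D'$ continuously, so $e_{D'}\mapsto x_{E'}-y_{E'}$ is a continuous right inverse of $\theta$.

We claim that $d\theta$ maps onto the tangent space of $Y$ at points arbitrarily near $z_0$. Approximate the right inverse on a small coordinate ball of $Y$ by a $C^1$ map $\gamma$. By the theorems of Rademacher and Fubini, there is an arbitrarily small $h$ such that $\theta$ is differentiable at $\gamma(t)+h$ for almost all $t$. The Lipschitz map $t\mapsto\theta(\gamma(t)+h)$ is uniformly near the identity, so its image contains a ball. By the area formula its Jacobian is nonzero on a set of positive measure. This proves the claim.

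At such points, Lemma 3.1 gives $U_{D'}\perp E'$. In the limit, $L_E\subset L_D\oplus N_D$, so the pair is square. ∎

Since $e_{F_k}-e_{F_{k-1}}$ is a multiple of $u_k(f)$ of locally constant length, every flag satisfies

$$e=\sum_kc_ku_k(f),\quad\text{with }c_k\text{ locally constant in }f.\tag{3.3}$$

**THEOREM 3.4** (Exchange). *Given $D\lessdot E\lessdot F$, there is exactly one face $E'\neq E$ with $D\lessdot E'\lessdot F$ such that $u(D,E'),u(E',F)$ span the same plane as $u(D,E),u(E,F)$. It depends continuously on the chain, and the matrix relating these two bases is locally constant.*

*Proof.* A plane contains at most two extreme rays of $F/D$, which gives uniqueness. Local constancy of the matrix gives continuity of $u(D,E')$, and hence of $E'$, by compactness. Put $w=e_F-e_D$. For any chain $D\lessdot E'\lessdot F$, the vector $w$ is a combination of $u(D,E')$ and $u(E',F)$ with locally constant coefficients.

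Suppose $w\ne0$ and $\rho(D,F)=2$. Take $E'/D$ to be the other edge of the planar cone $F/D$. It varies continuously, and $w$ has locally constant coordinates in both orthonormal bases, so the matrix is locally constant.

Suppose $w\ne0$ and $\rho(D,F)\ge3$. Apply Lemma 2.3(iii) to the faces $E'$ satisfying $D\lessdot E'\lessdot F$ and $\langle w,u(D,E')\rangle=\langle w,u(D,E)\rangle$. It shows that all boundary rays of $F/D$ make the same angle with $w$. So $F/D$ is a circular cone with axis $\mathbf Rw$, and reflection in this axis gives the new basis.

For $w=0$ we use induction on $\dim F$. Choose $C\lessdot D$ with $e_C\ne e_D$. Any other face $D'$ with $C\lessdot D'\subset F$ has $e_{D'}\ne e_F$, since otherwise $e_D-e_C$ would be parallel to both $D/C$ and $D'/C$.

Start with $(D_0,E_0)=(D,E)$. Let $D_{i+1}$ be the exchange of $D_i$ between $C$ and $E_i$, which exists by induction. If $D_{i+1}\ne D$, let $E_{i+1}$ be the exchange of $E_i$ between $D_{i+1}$ and $F$, which exists by the cases already treated.

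The frames of all these chains from $C$ to $F$ span one three-dimensional space $\Lambda$. In the pointed cone $(F/C)\cap\Lambda$, the set $(E_i/C)\cap\Lambda$ is a facet with edges $D_i/C$ and $D_{i+1}/C$. Consecutive facets are distinct, so we move around the boundary in one direction. By induction and compactness, the angles of these facets take only finitely many values. Hence $D_N=D$ for some $N\geq3$, and $E'=E_{N-1}$ is the required face.

For a nearby chain, choose a nearby $C$ by Lemma 2.4. Each step then has the same matrix, so the walk ends at the same step, with the same product. ∎

Let $\sigma_k$ be the homeomorphism of the space of flags that exchanges $F_k$. It preserves $\Sigma_f$.

**THEOREM 3.5** (Sections). *The cone $K\cap\Sigma_f$ is polyhedral and equals the orthogonal projection of $K$ onto $\Sigma_f$. In the coordinates given by the frame, it is constant on each connected component of the space of flags.*

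*Proof.* Put $Q_k(f)=F_k\cap\Sigma_f$, a cone in the span of $u_1,\dots,u_k$. We prove by induction that it is polyhedral of dimension $k$, has constant coordinates on components, and has as facets the cones $Q_{k-1}(\omega f)$, where $\omega$ ranges over words in $\sigma_1,\dots,\sigma_{k-1}$. This is clear for $k=1$.

Each $Q_{k-1}(\omega f)$ is the face of $Q_k(f)$ exposed by $u_k(\omega f)$. At least two are distinct, so they are facets. They have finitely many shapes, by induction and compactness, and disjoint relative interiors. A bounded convex set has finite surface area, so they are finite in number.

Each facet of one of them has the form $Q_{k-2}(\omega f)$, and lies in both $Q_{k-1}(\omega f)$ and $Q_{k-1}(\sigma_{k-1}\omega f)$. Their union is therefore closed in the relative boundary of $Q_k(f)$, and open in it away from finitely many cones of codimension two. So it is the whole relative boundary. The coordinates are constant because each word has a constant matrix on components.

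Finally, the facet normals $u_r(\omega f)$ of $K\cap\Sigma_f$ lie in $K^*$, which gives the statement about projection. ∎

## 4. EIGENVALUE MAPS

Let $M$ be a compact connected smooth submanifold of a sphere about the origin of $V$. It is *isoparametric* if its normal bundle in $V$ has a parallel orthonormal frame $u_1,\dots,u_r$ such that, for each $s\in\mathbf R^r$, the shape operator of the field

$$p_s(m)=\sum_ks_ku_k(m)$$

has constant eigenvalues. We call $r$ the *rank*, and the normal spaces $\Sigma_m$ the *sections*. Write $M_s=p_s(M)$, and $p_Q(m)=\{p_s(m)\mid s\in Q\}$. We need the following facts from [16, Chapter 6] and, for (c), from [20].

(a) There is a finite reflection group $W$ on $\mathbf R^r$ such that $M_s$ and $M_t$ coincide if $t\in Ws$ and are disjoint otherwise. These sets cover $V$.

(b) The map $p_t$ is a submersion onto the submanifold $M_t$, and its fibers depend only on the stabilizer $W_t$. The normal space of $M_t$ at $y$ is the union of the $\Sigma_m$ with $p_t(m)=y$.

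(c) The orthogonal projection of $M_s$ onto $\Sigma_m$ is $p_{\operatorname{conv}Ws}(m)$.

(d) There is an orthogonal splitting $V=V_0\oplus V_1\oplus\cdots\oplus V_q$ in which $M$ is the product of a point of $V_0$ and irreducible isoparametric submanifolds spanning $V_1,\dots,V_q$. The group $W$ splits accordingly into irreducible factors.

The *eigenvalue map* $\lambda$ sends $x$ to the point $s$ in a fixed closed chamber of $W$ for which $x\in M_s$. It is of *Lie type* if $V$ is the space $\mathfrak p$ in a Cartan decomposition $\mathfrak h\oplus\mathfrak p$ of a real reductive Lie algebra, and the $M_s$ are the orbits of the connected group generated by $\operatorname{ad}\mathfrak h$. Abelian algebras give the identity map, $\mathfrak{gl}(r,\mathbf R)$ gives the eigenvalues of symmetric matrices, and $\mathfrak u(p,q)$ gives singular values.

Factors of rank one are spheres, and are of Lie type. So are irreducible factors of rank at least three, by Thorbergsson [21]. A factor of rank two is either homogeneous, and then of Lie type [10], or one of the Clifford examples of Ferus, Karcher, and Münzner [7]. This last classification is the work of Cartan, Münzner, Dorfmeister–Neher, Miyaoka, Cecil–Chi–Jensen, and others, and was completed by Chi [4].

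The next result is the form that Lewis's facial chain rule [14, Theorem 4.6] takes here.

**PROPOSITION 4.1.** *If $P\subset\mathbf R^r$ is closed, convex, and $W$-invariant, then $\lambda^{-1}(P)$ is closed and convex. If $t$ exposes the face $Q$ of $P$, then $y=p_t(m)$ exposes the union of the sets $p_Q(m')$ over all $m'$ with $p_t(m')=y$.*

*Proof.* By (a) and (c), $\lambda^{-1}(P)$ consists of the points whose projection onto each $\Sigma_m$ lies in $p_P(m)$. So it is closed and convex, and its support function is constant on $M_t$, with the value of that of $P$ at $t$. If $x$ lies in the face exposed by $y$, then $y$ therefore maximizes $\langle x,\cdot\rangle$ over $M_t$. Thus $x$ is normal to $M_t$ at $y$, and (b) applies. The opposite inclusion is immediate. ∎

**COROLLARY 4.2.** *If $P$ is a $W$-invariant polyhedral cone and $K=\lambda^{-1}(P)$ is proper, then $K$ is facially compact and has a central point in $\operatorname{int}K\cap\operatorname{int}K^*$.*

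*Proof.* By (c), $P$ is proper and $K^*=\lambda^{-1}(P^*)$. As in [14], we use points with the same stabilizer as a face. For a face $Q$ of $P$, the centroids $s$ of $Q$ and $t$ of $Q^\triangle$ are such points. So $p_s$ and $p_t$ have the same fibers, and we write $m'\sim m$ for points in one fiber.

Each point of $K^*$ lies in the relative interior of some $p_{Q^\triangle}(m)$, and then exposes the same face $F$ as $p_t(m)$. We have

$$F=\bigcup_{m'\sim m}p_Q(m'),\qquad F^\triangle=\bigcup_{m'\sim m}p_{Q^\triangle}(m').\tag{4.3}$$

The first formula is Proposition 4.1. The point $x=p_s(m)$ is relatively interior to every piece, and hence to $F$, which gives the second.

Both cones vary continuously with $m$. The relative interiors of the pieces lie in $\operatorname{ri}F$, so $F$ contains a relative ball of fixed radius about $x$. Hence $\dim F$ is constant, and likewise $\dim F^\triangle$. This proves facial compactness.

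The convex set $\operatorname{int}P\cap\operatorname{int}P^*$ is nonempty by separation, so it contains a $W$-fixed point $c$. By (b), $p_c$ is constant. Its value is interior to $K$ and $K^*$, and is central because $\Sigma_m\subset L_F+N_F$. ∎

## 5. RECOVERING THE EIGENVALUES

We can now prove the main result.

**THEOREM 5.1** (Central points). *The following properties of a proper cone $K$ are equivalent:*

(i) *$K$ is facially compact and has a central point $e$ in $\operatorname{int}K\cap\operatorname{int}K^*$;*

(ii) *$K=\lambda^{-1}(P)$ for the eigenvalue map $\lambda$ of an isoparametric submanifold and a $W$-invariant polyhedral cone $P$.*

*If* (i) *holds, we can choose $\lambda$ so that $e\in V_0$.*

*Proof.* Corollary 4.2 gives (ii) ⇒ (i). Assume (i). Fix a connected component $\mathscr F$ of the space of flags, with length $r$, and put $p_s(f)=\sum_ks_ku_k(f)$.

By Theorem 3.5 there is a proper polyhedral cone $P\subset\mathbf R^r$ with $K\cap\Sigma_f=p_P(f)$ and $p_{P^*}(f)\subset K^*$ for all $f\in\mathscr F$. By (3.3), $p_c\equiv e$ for some $c\in\operatorname{int}P\cap\operatorname{int}P^*$. Writing $s^+$ for the nearest point of $P$ to $s$, we obtain

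$$p_s(f)^+=p_{s^+}(f).\tag{5.2}$$

*Step 1: one generic point determines the frame.* Consider the finitely many projections of $c$ onto spans of faces of $P$. Call $s$ *generic* if it lies in no proper subspace spanned by some of them.

The path $\tau\mapsto(s+\tau c)^+$ is piecewise linear, with velocities among these projections. It equals $0$ for $\tau\ll0$ and $s+\tau c$ for $\tau\gg0$. So $s$ lies in the span of its velocities, and for generic $s$ the path spans $\mathbf R^r$.

By (5.2), each $u_k(f)$ is then a linear combination, with coefficients independent of $f$, of finitely many vectors $(p_s(f)+\tau e)^+$. Hence, for generic $s$,

$$d(f,f'):=\max_k|u_k(f')-u_k(f)|\le\kappa_s\,|p_s(f')-p_s(f)|.\tag{5.3}$$

The same argument shows that $p_s(f)\in\Sigma_{f'}$ forces $\Sigma_{f'}=\Sigma_f$.

*Step 2: the frame is parallel.* For orthogonal vectors $s\in P$ and $t\in P^*$,

$$\langle p_s(f'),p_t(f)\rangle+\langle p_s(f),p_t(f')\rangle=-\langle p_s(f')-p_s(f),\,p_t(f')-p_t(f)\rangle .$$

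Both terms on the left are nonnegative, so each is $O(d(f,f')^2)$. For each $k$, the face of $P$ corresponding to $F_k$ spans the first $k$ coordinate directions, and its complementary face spans the rest. Hence

$$\langle u_i(f')-u_i(f),u_j(f)\rangle=O(d(f,f')^2)\tag{5.4}$$

for $i\ne j$. It holds for $i=j$ because the vectors have unit length.

Fix a generic $s^0$. By (5.3), $p_{s^0}$ identifies the $(n-r)$-manifold $\mathscr F$ with a subset $M$ of a sphere. By (5.3), (5.4), and Lemma 2.5, $M$ is a $C^1$ submanifold with normal spaces $\Sigma_f$. The frame is Lipschitz on $M$, so $M$ is of class $C^{1,1}$.

*Step 3: the curvatures take finitely many values.* Almost everywhere on $M$, the derivative $A_s=dp_s$ exists for all $s$ and satisfies $\langle dp_s,p_t\rangle=0$, by (5.4). So $A_s$ is an operator on the tangent space, and $A_{s^0}=I$.

Taking the exterior derivative of this identity, in the sense of distributions, shows that $A_s^TA_t$ is symmetric almost everywhere. Call a point *good* if all this holds there. At a good point the $A_s$ are symmetric and commute, so their eigenvalues are linear forms $\alpha(s)$ with $\alpha(s^0)=1$.

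By (5.3), no $\alpha$ vanishes at a generic point. Its kernel is therefore one of finitely many hyperplanes. So all these forms belong to one finite set, independent of the point. Let $m_\alpha(f)$ denote their multiplicities.

*Step 4: the multiplicities are constant.* We use the homotopy invariance of an index; a similar argument for gradient maps appears in [9]. Fix a generic $s$, and for $f\in M$ consider the function $h_f=\langle\cdot,p_s(f)\rangle$ on $M$. The point $f$ is critical. Any other critical point $f'$ has $\Sigma_{f'}=\Sigma_f$, by Step 1. The chord from $f$ to $f'$ is then normal to $M$, so (5.3) and (5.4) bound its length away from zero, uniformly in $f$.

Thus, in a small ball of a $C^{1,1}$ chart, $f$ is the only critical point of $h_f$. The ball is an isolating neighborhood for the gradient flow. By continuation [5], the Conley index of $f$ is locally independent of $f$.

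At a good point, the gradient of $h_f$ is differentiable, with invertible Hessian $-A_s$. The linear homotopy to the quadratic part then keeps the critical point uniformly isolated. So the index is a sphere whose dimension is the Morse index

$$\sum_{\alpha(s)>0}m_\alpha(f).$$

Since $M$ is connected, this sum is the same at all good points. Comparing generic points $s$ on the two sides of a single hyperplane $\ker\alpha$ shows that each $m_\alpha$ is constant.

*Step 5: smoothness.* The mean curvature vector $H$ is now, almost everywhere, a constant combination of the $u_k$. Write $M$ locally as the graph of a map $\psi$. Each component of $\psi$ satisfies an elliptic equation $\sum g^{ij}\partial_i\partial_j\psi=\beta$, in which $g^{ij}$ and $\beta$ are smooth functions of $D\psi$ and $H$.

By [8, Theorem 9.19], $\psi$ is $C^{2,1/2}$. Parallel normal fields on a $C^{k+1,1/2}$ submanifold are $C^{k,1/2}$, so we can iterate, and $M$ is smooth.

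Hence $M$ is isoparametric. Its sections cover $V$, so $K=\bigcup_{s\in P}M_s$. By (a), $P$ is $W$-invariant and $K=\lambda^{-1}(P)$. Since $M_c=\{e\}$, we have $e\in V_0$. ∎

## 6. FINITELY MANY FACES UP TO SYMMETRY

Suppose now that a compact connected group $G\subset O(V)$, with Lie algebra $\mathfrak g$, preserves a proper cone $K$ and has finitely many orbits on $\mathscr X$. Then $K$ is facially compact, and $\mathscr X$ is a smooth manifold whose components are the orbits. We must find a central point. Let $\mathfrak g_F$ be the Lie algebra of the stabilizer $G_F$.

**LEMMA 6.1** (Curvature). *Let $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}F^\triangle$. Then $L_F+\mathfrak gx=N_F^\perp$, and $\langle\xi x,\xi y\rangle=0$ only if $\xi\in\mathfrak g_F$. Moreover, the faces of $F$ form a smooth submanifold of $\mathscr X$, with tangent space $\{\xi\mid\xi x_D\in L_F\}/\mathfrak g_D$ at $D$.*

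*Proof.* For any $x\in F$ and $y\in F^\triangle$, the function $g\mapsto\langle gx,y\rangle$ is minimized at the identity. Hence $\mathfrak gL_F\perp N_F$, and $q_{x,y}(\xi,\eta)=-\langle\xi x,\eta y\rangle$ is a symmetric positive semidefinite form on $\mathfrak g/\mathfrak g_F$. It equals $-\langle A_x\xi,B_y\eta\rangle$, where $A_x\xi$ and $B_y\eta$ are the components of $\xi x$ and $\eta y$ in $U_F$.

By Lemma 2.4, $\dim\mathfrak g/\mathfrak g_F=\dim U_F$. The smooth map $G\times_{G_F}\operatorname{ri}F\to V$ is injective, so it is an immersion somewhere. Thus some $A_{x_0}$ is bijective, and similarly some $B_{y_0}$. So $q_{x_0,y_0}$ is definite. For relatively interior $x$ and $y$, we have $q_{x,y}\ge\epsilon q_{x_0,y_0}$ for some $\epsilon>0$. This gives the first two claims.

The faces of $F$ form the zero set of $D'\mapsto(I-\pi_F)x_{D'}$. Project this map onto the range of its derivative at $D$. The zero set of the result is locally a smooth manifold with the stated tangent space, of dimension $\dim(L_F\cap U_D)$. By Lemma 2.4 and invariance of domain, the two zero sets agree near $D$. ∎

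Nested pairs therefore form a smooth manifold. Its two projections to $\mathscr X$ are equivariant, and hence submersions. So chains of any length form smooth manifolds, and forgetting the first or last face is a submersion.

**PROPOSITION 6.2.** *Every pair $D\lessdot E$ is square, and every $G$-fixed vector lies in every $\Sigma_f$.*

*Proof.* It suffices to consider a fixed vector $e\in\operatorname{int}K$. Let $\mathscr G$ be the union of those components of the space of flags throughout which all consecutive pairs are square and $e\in\Sigma_f$.

*The set $\mathscr G$ is nonempty.* Suppose $F\neq\{0\}$ and $e_F\in\operatorname{ri}F$, as holds for $F=K$. A nearest relative boundary point to $e_F$ has the form $e_E\in\operatorname{ri}E$. It lies on an inscribed ball, so $\pi_F(E^\triangle)$ is a ray and $E\lessdot F$. We obtain a flag with $e_F\in\operatorname{ri}F$ for all its faces. This property of faces is $G$-invariant, so it holds on the whole component.

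For such a face, $e-e_F$ is orthogonal to $L_F+\mathfrak ge_F$, and so lies in $N_F$. Thus $e$ is the sum of the nonzero vectors $e_{F_k}-e_{F_{k-1}}\in L_{F_k}\cap N_{F_{k-1}}$.

*Exchanges are smooth.* If $D\lessdot E\lessdot F$ and $\rho(D,F)=2$, there is exactly one other intermediate face $E'$. Call the passage from $E$ to $E'$ a *thin exchange*. The map $(D,E,F)\mapsto(D,F)$ is two-to-one between compact manifolds of equal dimension, by Lemma 2.4. It suffices to show that it is an immersion.

If $E$ has velocity $\xi$ while $D$ and $F$ are stationary, then $\xi x_E\in L_F$ and $\xi y_E\in N_D$. In the plane $\nu_DL_F$, both $\nu_D\xi x_E$ and $\nu_Dx_E\ne0$ lie on the line orthogonal to $y_E$. So $\langle\xi x_E,\xi y_E\rangle$ is a multiple of $\langle x_E,\xi y_E\rangle=0$, and $\xi\in\mathfrak g_E$.

*Thin exchanges preserve $\mathscr G$.* For a chain taken from a flag in $\mathscr G$, the vectors $u=u(D,E)$ and $v=u(E,F)$ span the plane $\nu_DL_F=\pi_FN_D$. They satisfy $\langle du,v\rangle=0$, since $u\in L_E$ and $v\in N_E$. Let $a$ and $b$ be the unit vectors along $\nu_Dx_{E'}$ and $\pi_Fy_{E'}$. They form another orthonormal basis of this plane. If $\phi$ is the angle from $u$ to $a$, then

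$$\pm d\phi=\langle da,b\rangle=-\langle a,db\rangle .$$

On the manifold of chains $(D,E',F)$, this form vanishes along $G$-orbits. It vanishes when only $D$ moves, since $b$ is then fixed, and when only $F$ moves, since $a$ is then fixed. These directions span the tangent space, so $d\phi=0$.

Since $a\perp N_{E'}$, Lemma 6.1 gives $a=l+\xi x_{E'}$ with $l\in L_{E'}$. Then $\xi x_{E'}\in L_F$, so the chain can move with $F$ fixed and $E'$ at velocity $\xi$. The equation $\langle a,db\rangle=0$ becomes

$$0=\langle a,\xi y_{E'}\rangle=\langle\xi x_{E'},\xi y_{E'}\rangle .$$

Hence $\xi\in\mathfrak g_{E'}$ and $a\in L_{E'}$. Dually, $b\in N_{E'}$. So both new pairs are square, and $\Sigma_f$ is unchanged.

*The set $\mathscr G$ is everything.* We show, by induction on $\dim F-\dim D$, that a clopen set of maximal chains from $D$ to $F$ which is preserved by thin exchanges is empty or everything. This is clear if $\rho(D,F)\le2$. Otherwise, by induction on the intervals below and above an intermediate face $E$, the set contains all chains through $E$ or none. Both classes of intermediate faces are closed, and comparable faces lie in the same class. Lemma 2.3(iii) finishes the proof. ∎

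An irreducible isoparametric submanifold of rank two has two *focal manifolds*, namely the sets $M_t$ for unit vectors $t$ on the mirrors of $W$. The following lemma supplements the case analysis in [7, Section 5]; see also [12].

**LEMMA 6.3.** *In an inhomogeneous Clifford example, no connected group $G$ of orthogonal symmetries is transitive on both focal manifolds.*

*Proof.* Such an example is defined by anticommuting symmetric involutions $J_0,\dots,J_m$ on $\mathbf R^{2l}$. One focal manifold, $M_-$, is the disjoint union of the unit spheres in the fixed spaces of the involutions in $\operatorname{span}\{J_i\}$. By the homogeneous cases and congruences listed in [7, 4.3 and 5.7], we may assume that either $(m,l)=(8,16)$, or $3\le m\le l-m-1$ with $J_0\cdots J_4\ne\pm I$ if $m=4$. For $m=3,4$, the other focal manifold is inhomogeneous by [7, 5.2].

Suppose $5\le m\le l-m-1$. The example determines $\operatorname{span}\{J_i\}$ [7, 4.6], so $G$ normalizes it. If $G$ were transitive on $M_-$, the stabilizer of $J_0$ in the full normalizer would be transitive on a sphere $S^{l-1}$. Its Lie algebra has an ideal $\mathfrak{so}(m)$ acting nontrivially. The classification of groups transitive on spheres [2, 7.13] allows this only if $l=m$ or $(m,l)$ is $(5,8)$, $(6,8)$, $(7,8)$, or $(9,16)$. None has $l\ge2m+1$.

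For $(m,l)=(8,16)$ there are two examples. Identify both eigenspaces of $J_0$ with pairs of octonions. The span of $J_1,\dots,J_8$ maps the first to the second by

$$T_q(x_1,x_2)=(qx_1,qx_2)\quad\text{or}\quad T_q(x_1,x_2)=(qx_1,\bar qx_2).$$

By [7, 4.5], the normals to $M_-$ in the sphere, at a point $y$ of the first eigenspace, are the vectors $N$ of the second that are orthogonal to all $T_qy$. The kernel of the shape operator of $N$ is the orthogonal complement, in the first eigenspace, of $y$ and $\{T_q^TN\}_q$.

At $y=(1,0)$ this kernel is independent of $N\ne0$. In the first example, at $y=(1,i)/\sqrt2$, the normals are $(w,-wi)$, and independence would give $(\bar qw)i=\bar q(wi)$ for all $q,w$. In the second, at $y=(1,1)/\sqrt2$, the normals are $(w,-\bar w)$, and independence would give $\bar wq=q\bar w$. Both identities are false, so $M_-$ is inhomogeneous. ∎

**THEOREM 6.4** (Finitely many faces). *The following properties of a nonempty closed convex set $\mathscr C\subset V$ are equivalent:*

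(i) *the group $\{g\in O(V)\mid g\mathscr C=\mathscr C\}$ has finitely many orbits on the exposed faces of $\mathscr C$;*

(ii) *$\mathscr C=\lambda^{-1}(P)$ for an eigenvalue map $\lambda$ of Lie type and a $W$-invariant polyhedron $P$.*

*Proof.* (ii) ⇒ (i): In Proposition 4.1 the face depends only on $Q$, $W_t$, and $m$. There are finitely many choices of the first two, and the symmetries are transitive on $M$.

(i) ⇒ (ii): The identity component $G$ of the group also has finitely many orbits. Suppose first that $\mathscr C$ is a proper cone $K$. Averaging gives a $G$-fixed point in $\operatorname{int}K\cap\operatorname{int}K^*$, which is central by Proposition 6.2. So Theorem 5.1 gives $K=\lambda^{-1}(P)$. In that construction $G$ preserves each $M_s$, and hence each $V_i$. Every $G$-fixed vector is normal to $M$ everywhere, and so lies in $V_0$.

It remains to exclude inhomogeneous factors of rank two. Let $M_t$ be a focal manifold of such a factor. The fixed space of $W_t$ is spanned by $t$ and the fixed space of $W$. By barycentric subdivision, $t$ is uniquely a real multiple of the centroid of $P$ plus a positive combination of the centroids of a chain of nonzero proper faces. So $W_t$ fixes all these centroids, and one of them, $s$, is not fixed by $W$. Thus $M_s$ is a nonzero multiple of $M_t$, translated by a vector of $V_0$.

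Let $x\in M_s$, and let $F$ be the face with $x\in\operatorname{ri}F$. By (4.3), $F$ and $F^\triangle$ are normal to $M_s$ at $x$. Hence Lemma 6.1 gives

$$\dim M_s\le\dim U_F\le\dim Gx .$$

So $G$ is transitive on $M_s$, and therefore on $M_t$. This holds for both focal manifolds, contradicting Lemma 6.3.

For a general $\mathscr C$, let $\lambda$ be the identity on the lineality space and on the directions orthogonal to the affine span. We may then assume that $\mathscr C$ has interior and contains no line. The cone $K=\operatorname{cl}\mathbf R_+(\mathscr C\times\{1\})$ is proper.

The vectors exposing nonempty faces of $\mathscr C$ form a finite union of $G$-orbits of normal cones, and hence a closed set. This set contains the relative interior of the domain of the support function [17, Theorem 23.4], and so the whole domain. Each exposed face of $K$ is therefore $\operatorname{cl}\mathbf R_+(F\times\{1\})$ or $0^+F\times\{0\}$, where $F$ is a nonempty exposed face of $\mathscr C$ and $0^+F$ is its recession cone.

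So the conic case applies to $K$. The $G$-fixed vector $(0,1)$ lies in $V_0$, and slicing at height one gives (ii). ∎

## 7. EXAMPLES

We begin with convex bodies. Call a body facially compact if the cone over it is. The *normal flat* of an exposed face is the affine span of its sum with its normal cone. For a smooth strictly convex body, the normal flats of the proper faces are the normal lines. For a polytope, they are the whole space.

**COROLLARY 7.1** (Concurrent normals). *Let $\mathscr B$ be a convex body with the origin in its interior. Then $\mathscr B$ is facially compact, with every normal flat passing through the origin, if and only if $\mathscr B=\lambda^{-1}(P)$ for an isoparametric eigenvalue map $\lambda$ and a $W$-invariant polytope $P$.*

*Proof.* Let $K$ be the cone over $\mathscr B\times\{1\}$. The point $e=(0,1)$ is interior to $K$ and $K^*$. For a nonempty exposed face $F$ of $\mathscr B$, let $U$ be the space of directions orthogonal to its normal flat, and let $\hat F$ be the corresponding face of $K$. Then $\dim U_{\hat F}=\dim U$ and $U_{\hat F}\cap e^\perp=U\cap F^\perp$. So $e\perp U_{\hat F}$ exactly when the flat contains the origin. Now apply Theorem 5.1 and, for the converse, the proof of Corollary 4.2. ∎

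Next we recover the cones of linear, second-order, and semidefinite programming without assuming homogeneity.

**COROLLARY 7.2** (Symmetric cones). *Suppose a facially compact proper cone has an interior central point, and each of its faces is self-dual in its span. Then it is an orthogonal product of rays, Lorentz cones, and cones of positive semidefinite Hermitian matrices over the reals, complexes, quaternions, or, in order three, octonions.*

*Proof.* Since $K=K^*$, Theorem 5.1 applies. The vector $u_k$ is nonnegative on $F_k$, so it lies in $F_k$. Thus $P$ contains $\mathbf R^r_+$, and self-duality forces equality. The reflections in $W$ are then transpositions of coordinates, so $W$ is a product of symmetric groups. This excludes the inhomogeneous Clifford factors, whose groups have order eight. The remaining factors are spheres or have root system $A_k$ with $k\ge2$, and the latter are the spaces of traceless Hermitian matrices listed. ∎

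**EXAMPLE 7.3.** Neither hypothesis in Corollary 7.1 can be dropped. A noncircular ellipse is facially compact, but its normals are not concurrent. The body $\{x\in\mathbf R^2\mid|x|\le1,\ x_1\le\frac12\}$ has concurrent normal flats, but the dimension of the normal cone jumps at the ends of the arc. Neither body has the form $\lambda^{-1}(P)$, since in the plane such bodies are polygons or disks.

Likewise, the symmetries in Theorem 6.4 must be orthogonal. The cone $\{|x_3|\le x_1^{1/3}x_2^{2/3},\ x_1,x_2\ge0\}$ has finitely many faces up to linear automorphisms, but is neither polyhedral nor circular.

**EXAMPLE 7.4.** The Clifford factors do occur in Theorem 5.1. Let $M=M_s$ be an inhomogeneous example from [7]. By (c), its convex hull is $\lambda^{-1}(\operatorname{conv}Ws)$, the lift of an octagon. This body is facially compact and has concurrent normal flats. Its exposed points form the connected inhomogeneous manifold $M$, and so fall into infinitely many orbits.
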